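# How far from sharp are the $f$-sensitivity bounds? Exact worst-case constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Ren and Zhou bound treatment effects under the $f$-sensitivity model through two relaxations: each treatment arm uses only one of the model's two divergence constraints, and the arms are optimized separately. This paper determines how much these relaxations can cost. We study the worst-case ratio, over observed distributions, of the confounding bias that their bounds allow to the largest bias that the model permits.

For every convex $f$ and every confounding level $\rho$, we show that this ratio is governed by a single divergence inequality. For Pearson's $\chi^2$ we solve the inequality at every $\rho$. The supremum of the ratio over $\rho$ is the golden ratio for the effects on the treated and on the controls, and $2\cos(\pi/7)\approx1.802$ for the average treatment effect. For the Kullback–Leibler divergence, the two suprema lie in $[1.19,1.20]$ and $[1.63,1.641]$. Binary outcomes without covariates approach all of these values, and no constant works for all $f$. Finally, under $\chi^2$, the intervals for the effects on the treated and on the controls are at most $\sqrt2$ times as long as the sharp intervals, and this factor is attained.

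## 1 Introduction

A sensitivity analysis reports the range of treatment effects that remain possible under a stated amount of unmeasured confounding. When this range contains zero, there are two possible explanations. Some confounder of the stated strength may really remove the effect, or the range may be wider than the assumptions require. To tell these apart, one needs to know how far the reported bounds can be from the sharp ones.

We study this question for the $f$-sensitivity model of Jin, Ren and Zhou (2026), abbreviated JRZ. Let $X$ be the covariates, $T\in\{0,1\}$ the treatment, $Y(0),Y(1)$ the potential outcomes, and $Y=Y(T)$. An unobserved variable $U$ satisfies
$$
(Y(0),Y(1))\perp\!\!\!\perp T\mid X,U,\qquad 0<\mathbb P(T=1\mid X,U)<1. \tag{1}
$$
With $e(x)=\mathbb P(T=1\mid X=x)$, its influence on treatment is measured by
$$
\mathrm{OR}(x,u)=\frac{e(x)}{1-e(x)}\cdot\frac{\mathbb P(T=0\mid X=x,U=u)}{\mathbb P(T=1\mid X=x,U=u)}.
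$$
For a convex $f$ with $f(1)=0$ and a level $\rho>0$, the model requires that, for almost every $x$,
$$
\mathbb E[f(\mathrm{OR})\mid X=x,T=1]\le\rho,\qquad
\mathbb E[f(1/\mathrm{OR})\mid X=x,T=0]\le\rho. \tag{2}
$$
The targets are the average treatment effect (ATE) and the average effects on the treated (ATT) and on the controls (ATC).

JRZ bound the ATC using the first inequality in (2) and the ATT using the second. They average the two results to bound the ATE. These choices yield a simple dual problem and root-$n$ inference. JRZ note that both steps may lose sharpness, and leave the matter for future work (Remark 4 and Section 6; numbering follows their arXiv version). The next example shows that the loss persists under arbitrarily weak confounding.

**Example 1.** Take $f(z)=(z-1)^2$, no covariates, and a binary outcome with risk $q=\rho/(1+\rho)$ among the treated. Let $q'=\mathbb P(Y(1)=1\mid T=0)$. The first constraint gives
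$$
(q'-q)^2\le\rho q(1-q)=q^2,
$$
so the JRZ lower bound on $q'$ is zero. The second gives $(q'-q)^2\le\rho q'(1-q')$. For $q'=(1-t)q$, this reads
$$
t^2\le(1-t)(1+t\rho).
$$
As $\rho\downarrow0$, the largest admissible $t$ tends to $(\sqrt5-1)/2$. In this limit the model lets the risk fall by about $62\%$, whereas the bound lets it fall by $100\%$. $\square$

We show that this example is the worst possible for the ATC under $\chi^2$, and we solve the corresponding problem for the ATE and for other divergences. Our contributions are as follows.

- *An exact criterion.* For every $f$ and $\rho$, the worst-case factor by which the JRZ bounds overstate the bias is determined by an inequality that involves no outcomes or covariates (Theorem 1).

- *Exact constants at every confounding level.* For the Cressie–Read divergences between Kullback–Leibler (KL) and $\chi^2$, binary outcomes are extremal (Theorem 2). Under $\chi^2$, the factors for the ATC and the ATE are, respectively, the roots $c>1$ of
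$$
\frac1{(c-1)(c+\rho)}=1\qquad\text{and}\qquad\frac1{c^2}+\frac1{(c-1)(c+\rho)}=1.
$$

- *Guarantees uniform in the confounding level.* For every strictly convex differentiable $f$, we give an explicit criterion for the worst factor over $\rho$ (Theorem 3). For the ATE this factor always exceeds one, and it is unbounded over the Cressie–Read family. For the length of the ATC and ATT intervals under $\chi^2$, the worst factor over $\rho$ is $\sqrt2$ (Theorem 4).

## 2 The sharpness gap

### 2.1 The gap constants

Throughout, $X$ takes values in a Euclidean space, $e$ is bounded away from $0$ and $1$, and $\mathbb E|Y|<\infty$. The function $f$ is finite and convex on $(0,\infty)$, with $f(0)=f(0+)$ possibly infinite. Adding a multiple of $z-1$ does not change (2), so we take the left derivative of $f$ at $1$ to be zero. Then $f\ge0$. Define
$$
g(z)=zf(1/z),\qquad
\mathcal L_\rho=\{L\ge0:\ \mathbb EL=1,\ \mathbb Ef(L)\le\rho\},
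$$
where $L$ ranges over random variables on arbitrary probability spaces.

Let $P_{a,x}$ be the law of $Y$ given $X=x,T=a$. A *weight* for arm $a$ is a jointly measurable $L_a(x,y)\ge0$ with $\int L_a\,dP_{a,x}=1$ and $\mathbb E\int|y|L_a\,dP_{a,X}<\infty$. It proposes $L_aP_{a,x}$ as the law of $Y(a)$ given $X=x,T=1-a$. Put
$$
\begin{aligned}
\delta_1(L_1)&=\mathbb E\Big[(1-e(X))\int y\,(L_1-1)\,dP_{1,X}\Big],\\
\delta_0(L_0)&=-\mathbb E\Big[e(X)\int y\,(L_0-1)\,dP_{0,X}\Big].
\end{aligned}
$$
For a target $\tau$, let $\tau^\circ$ be its value under no unmeasured confounding, that is, when $L_1=L_0=1$. The difference $\tau-\tau^\circ$ equals $\delta_1/\mathbb P(T=0)$ for the ATC, $\delta_0/\mathbb P(T=1)$ for the ATT, and $\delta_1+\delta_0$ for the ATE.

A weight is *feasible* if, for almost every $x$, the variable $L_a(x,\cdot)$ under $P_{a,x}$ belongs to $\mathcal L_\rho$. The JRZ upper bound is $\tau^\circ+B_\tau$, where $B_\tau$ is the supremum of $\tau-\tau^\circ$ over feasible weights.

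A population is *compatible* if it reproduces the observed law, has integrable potential outcomes, and satisfies (1) and (2). The sharp upper bound is $\tau^\circ+B_\tau^\sharp$, where $B^\sharp_\tau$ is the supremum of $\tau-\tau^\circ$ over compatible populations. We have $0\le B_\tau^\sharp\le B_\tau$.

**Definition 1 (Gap constants).** Let
$$
\kappa_\tau(f,\rho)=\inf\{c\ge1:\ B_\tau\le cB_\tau^\sharp\text{ for every observed law}\},
\qquad \bar\kappa_\tau(f)=\sup_{\rho>0}\kappa_\tau(f,\rho).
$$

Replacing $Y$ by $-Y$ shows that the same constants govern lower bounds. Exchanging the treatment labels gives $\kappa_{\rm ATT}=\kappa_{\rm ATC}$.

### 2.2 Counterfactuals explained by one confounder

For $z\ge0$ and $\gamma>0$, define
$$
h_\gamma(z)=\begin{cases}(z-\gamma)_+,&\gamma\ge1,\\(\gamma-z)_+,&\gamma<1,\end{cases}
\qquad
\tilde h_\gamma(z)=\begin{cases}(1-\gamma z)_+,&\gamma\ge1,\\(\gamma z-1)_+,&\gamma<1.\end{cases}
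$$
Thus $\tilde h_\gamma(z)=zh_\gamma(1/z)$ for $z>0$. Viewing $f''$ as a measure on $(0,\infty)$, Taylor's formula gives
$$
f(z)=\int h_\gamma(z)\,f''(d\gamma),\qquad g(z)=\int\tilde h_\gamma(z)\,f''(d\gamma). \tag{3}
$$
The second formula also defines $g(0)$. For nonnegative mean-one variables $M_1,M_0$, let
$$
J(M_1,M_0)=\int\max\{\mathbb Eh_\gamma(M_1),\ \mathbb E\tilde h_\gamma(M_0)\}\,f''(d\gamma).
$$
By (3),
$$
\max\{\mathbb Ef(M_1),\mathbb Eg(M_0)\}\le J(M_1,M_0)\le\mathbb Ef(M_1)+\mathbb Eg(M_0). \tag{4}
$$

The following lemma adapts a classical fact: two binary experiments have a least upper bound in Blackwell's order.

**Lemma 1.** *Weights $(M_1,M_0)$ arise from a compatible population if and only if, for almost every $x$, they are almost surely positive and*
$$
J(M_1,M_0)\le\rho,\qquad J(M_0,M_1)\le\rho, \tag{5}
$$
*where $M_a(x,\cdot)$ is viewed as a random variable under $P_{a,x}$.*

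*Proof.* Fix $x$, and write $\mathbb E_1$ for expectation given $X=x,T=1$. In that group, $Y(1)$ must have law $P_{1,x}$ and $Y(0)$ must have law $M_0P_{0,x}$. For positive weights, set $Z_1=M_1(x,Y(1))$ and $Z_0=1/M_0(x,Y(0))$. Both have mean one, and
$$
\mathbb E_1h_\gamma(Z_1)=\mathbb Eh_\gamma(M_1),\qquad
\mathbb E_1h_\gamma(Z_0)=\mathbb E\tilde h_\gamma(M_0). \tag{6}
$$
These identities also hold with $h$ and $\tilde h$ exchanged.

*Necessity.* By Bayes' rule and (1), $Z=\mathrm{OR}(x,U)>0$ is the density of the law of $(U,Y(0),Y(1))$ given $T=0$ with respect to its law given $T=1$. Hence the weights are positive and $Z_a=\mathbb E_1[Z\mid Y(a)]$. Condition (2) says that $\mathbb E_1f(Z)\le\rho$ and $\mathbb E_1g(Z)\le\rho$. Jensen's inequality gives $\mathbb E_1h_\gamma(Z)\ge\max_a\mathbb E_1h_\gamma(Z_a)$, and likewise for $\tilde h_\gamma$. Integrating against $f''$ proves (5).

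*Sufficiency.* For $c\ge0$, let $C(c)=\max_a\mathbb E_1(Z_a-c)_+$. This function is convex, with $C(0)=1$, $C'(0+)=-1$ and $C(\infty)=0$. Thus $-C'(c+)$ is the survival function of a positive mean-one variable $Z$ with $\mathbb E(Z-c)_+=C(c)$.

We use the theorem of Strassen (1965), in the measurable form of Leskelä and Vihola (2017). If $V,W$ have the same finite mean and $\mathbb E(V-c)_+\le\mathbb E(W-c)_+$ for all $c$, then they admit a coupling with $\mathbb E[W\mid V]=V$. If their laws depend measurably on $x$, the coupling can be chosen to do so as well.

Apply this to $(Z_a,Z)$. Drawing $Z$ from its conditional law given $Z_a$ yields a joint law of $(Y(a),Z)$ with $\mathbb E[Z\mid Y(a)]=Z_a$. Glue the two joint laws by making $Y(0)$ and $Y(1)$ independent given $Z$. Use the result as the law given $X=x,T=1$, and reweight it by $Z$ to obtain the law given $X=x,T=0$. Keep the observed law of $(X,T)$ and set $U=Z$.

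Then (1) holds and $\mathrm{OR}=Z$. Among the controls, $Y(0)$ has law $P_{0,x}$ and $Y(1)$ has law $M_1P_{1,x}$, as required. Each $h_\gamma$ and $\tilde h_\gamma$ is an affine function plus a positive multiple of some $(z-c)_+$. Its expectation at $Z$ is therefore the larger of its expectations at $Z_0$ and $Z_1$. By (3) and (6), the two quantities in (2) equal $J(M_1,M_0)$ and $J(M_0,M_1)$. $\square$

### 2.3 Related work

Under the marginal sensitivity model of Tan (2006), Dorn and Guo (2023) showed that the sharp bounds for the two arms are attained simultaneously. Yadlowsky et al. (2022) and Zhang and Zhao (2022) point out that this may fail in Rosenbaum's model and in an average-case model, respectively. For the $f$-sensitivity model, JRZ characterize the exact identified set for one arm (their Appendix A), which is the case $M_0=1$ of Lemma 1. Frauen et al. (2024) compute bounds for a class of models that includes this one, using neural networks. We know of no published result that quantifies the worst-case gap between the JRZ bounds and the sharp ones.

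Several of our tools are classical. The comparison of experiments is due to Blackwell (1953). For the lattice property behind Lemma 1, see Kertz and Rösler (2000) and Bertschinger and Rauh (2014), and for (3), see Liese and Vajda (2006). Harremoës and Vajda (2011) study the joint range of two $f$-divergences. Sason and Verdú (2016) show that, under mild conditions, the best constant between two $f$-divergences is the supremum of the ratio of their generators. Given Theorem 1, part (a) of Theorem 3 is an application of their argument, and part (b) extends it to $J$. The moment problems behind Theorem 2 are solved by standard methods (Karlin and Studden, 1966).

## 3 The gap at a fixed confounding level

### 3.1 From the bounds to a divergence inequality

For $t\in(0,1)$, write
$$
S_tz=1-t+tz.
$$
Replacing a weight $L$ by $S_tL$ multiplies its bias by $t$. So if all shrunken feasible weights come from compatible populations, the gap is at most $1/t$. Our first theorem shows that this argument loses nothing in the worst case. Its proof is in Appendix A.

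**Theorem 1.** *For every $f$, every $\rho>0$ and every $t\in(0,1)$:*

*(a) $\kappa_{\rm ATC}(f,\rho)\le1/t$ if and only if $\mathbb Eg(S_tL)\le\rho$ for all $L\in\mathcal L_\rho$.*

*(b) $\kappa_{\rm ATE}(f,\rho)\le1/t$ if and only if $J(S_tL_1,S_tL_0)\le\rho$ for all $L_1,L_0\in\mathcal L_\rho$.*

*If either condition is violated by variables with at most two values, then $B_\tau>B_\tau^\sharp/t$ for the corresponding target under some observed law with outcomes in $\{0,1\}$ and no covariates.*

**Remark 1.** The sharp upper bound lies in $[\tau^\circ+B_\tau/\kappa_\tau,\ \tau^\circ+B_\tau]$ whenever $\kappa_\tau$ is finite. Both endpoints involve only the usual adjusted effect and the JRZ bound. For instance, if $\tau^\circ<0$ and $B_\tau>\kappa_\tau|\tau^\circ|$, then no valid refinement can establish a negative effect at level $\rho$.

### 3.2 Exact constants from KL to $\chi^2$

The Cressie–Read generators are
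$$
f_k(z)=\frac{z^k-kz+k-1}{k(k-1)},
$$
with limits $f_1(z)=z\log z-z+1$ (KL) and $f_0(z)=z-1-\log z$. They satisfy $f_k''(z)=z^{k-2}$, and the corresponding $g$ is $f_{1-k}$.

**Theorem 2.** *Let $f$ be a positive multiple of $f_k$ with $1\le k\le2$. For $\rho>0$ and $t\in(0,1)$, the supremum*
$$
b_\rho(t)=\sup_{L\in\mathcal L_\rho}\mathbb Eg(S_tL)
$$
*is attained by a variable with at most two values. Moreover,*
$$
\kappa_{\rm ATC}(f,\rho)\le\frac1t\iff b_\rho(t)\le\rho,\qquad
\kappa_{\rm ATE}(f,\rho)\le\frac1t\iff b_\rho(t)\le(1-t^k)\rho.
$$
*Both constants are approached by binary outcomes without covariates.*

The term $t^k\rho$ is the cost of the other arm. In the worst case, that arm has a very rare event whose odds are greatly inflated. The two arms then need odds ratios on different scales, so their costs add.

**Corollary 1.** *Let $f(z)=(z-1)^2$. For every $\rho>0$,*
$$
\kappa_{\rm ATC}(f,\rho)=\frac{1-\rho+\sqrt{(1+\rho)^2+4}}2,
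$$
*and $\kappa_{\rm ATE}(f,\rho)$ is the unique root $c>1$ of*
$$
\frac1{c^2}+\frac1{(c-1)(c+\rho)}=1.
$$
*Both decrease strictly in $\rho$, and*
$$
\bar\kappa_{\rm ATC}(f)=\frac{1+\sqrt5}2=2\cos\frac\pi5,\qquad
\bar\kappa_{\rm ATE}(f)=2\cos\frac\pi7.
$$

The proofs are in Appendices B.1 and B.2. Example 1 attains the ATC constant at every $\rho$. A symmetric version of it approaches $\bar\kappa_{\rm ATE}$.

**Example 2.** Take $f(z)=(z-1)^2$, no covariates, $\mathbb P(T=1)=1/2$, and
$$
\mathbb P(Y=0\mid T=1)=\mathbb P(Y=1\mid T=0)=q=\frac{\rho}{1+\rho}.
$$
Feasible weights can remove both of these events. The JRZ upper bound on the ATE is therefore $1$, and $B_{\rm ATE}=q$.

If the two events have counterfactual probabilities $(1-t_1)q$ and $(1-t_0)q$, the bias is $q(t_1+t_0)/2$. The constraints (5) are convex and symmetric in $(t_1,t_0)$, so we may take $t_1=t_0=t\in[0,1)$. As functions of $\gamma$, $h_\gamma(1-t)$ and $\tilde h_\gamma(1-t)$ are never both positive. Hence (5) forces
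$$
q\Big(t^2+\frac{t^2}{1-t}\Big)\le\rho.
$$
As $\rho\downarrow0$, this becomes $1/t\ge2\cos(\pi/7)$. Together with Corollary 1, it gives $B_{\rm ATE}/B^\sharp_{\rm ATE}\to2\cos(\pi/7)$. $\square$

## 4 Guarantees uniform in the confounding level

### 4.1 General divergences

Taking the worst case over $\rho$ reduces Theorem 1 to inequalities in one or two real variables. For $z,w\in(0,\infty)\setminus\{1\}$, define
$$
j_t(z,w)=\int\max\Big\{\frac{h_\gamma(S_tz)}{f(z)},\ \frac{\tilde h_\gamma(S_tw)}{f(w)}\Big\}\,f''(d\gamma).
$$

**Theorem 3.** *Suppose that $f$ is differentiable at $1$ and positive elsewhere. For every $t\in(0,1)$:*

*(a) $\bar\kappa_{\rm ATC}(f)\le1/t$ if and only if $g(S_tz)\le f(z)$ for all $z>0$.*

*(b) $\bar\kappa_{\rm ATE}(f)\le1/t$ if and only if $j_t(z,w)\le1$ for all $z,w\in(0,\infty)\setminus\{1\}$.*

*In both cases $\bar\kappa_\tau(f)=\lim_{\rho\downarrow0}\kappa_\tau(f,\rho)$, and this value is approached by binary outcomes without covariates.*

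**Corollary 2.** *Under the assumptions of Theorem 3:*

*(a) $\bar\kappa_{\rm ATC}(f)=1$ if and only if $g=f$.*

*(b) $\bar\kappa_{\rm ATE}(f)>1$. If $f''(1)$ exists and is positive, then $\bar\kappa_{\rm ATE}(f)\ge\sqrt2$.*

**Corollary 3.** *For the Cressie–Read family:*

*(a) If $k\le0$, both constants $\bar\kappa_{\rm ATC}$ and $\bar\kappa_{\rm ATE}$ are infinite.*

*(b) If $0<k\le1/2$, then $\bar\kappa_{\rm ATC}=(1-k)/k$ and $\bar\kappa_{\rm ATE}=1/k$.*

*(c) If $k=1$, then $1.19\le\bar\kappa_{\rm ATC}\le1.20$ and $1.63\le\bar\kappa_{\rm ATE}\le1.641$.*

*(d) If $k\ge2$, each constant equals $1/(1-m)$, where $m\in(0,1)$ is the unique root of*
$$
m^{1-k}+(k-1)m=2k-1\quad(\mathrm{ATC}),\qquad m^{1-k}+m^k-m=k\quad(\mathrm{ATE}).
$$
*Both constants are asymptotic to $k/\log k$ as $k\to\infty$.*

The proofs are in Appendices B.3 and B.4.

**Remark 2.** The assumptions of Corollary 2 exclude total variation, which is $f(z)=(z-1)_+$ in our normalization. There $f''$ is a unit mass at $1$, so $J(S_tL_1,S_tL_0)\le t\rho$. By Theorem 1, the JRZ bounds under total variation are sharp for all three targets.

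### 4.2 The length of the interval

The constants above apply to each endpoint, so they also bound the ratio of interval lengths. Under $\chi^2$, the two endpoints cannot both come close to the golden ratio, and the constant for the length is smaller.

**Theorem 4.** *Let $f(z)=(z-1)^2$. For every $\rho>0$ and every observed law, the JRZ interval for the ATC is at most $\sqrt2$ times as long as the sharp interval. The same holds for the ATT. Equality holds for the ATC when $\rho=1$, there are no covariates, and the treated outcome is a fair coin.*

Shrinking each weight by the factor $1/\sqrt2$ does not prove this, as Example 1 shows. The proof in Appendix B.5 modifies the weights for the two endpoints together, so that their product is constant. This makes the second divergence exactly computable.

## 5 Numerical illustration

Table 1 evaluates Corollary 1. The relative loss is largest under weak confounding and vanishes as $\rho\to\infty$. At $\rho=1/2$, for example, sharpening can remove one third of the bias allowed for the ATC, and never more.

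| $\rho$ | $\downarrow0$ | $0.1$ | $0.5$ | $1$ | $5$ |
|---|---|---|---|---|---|
| $\kappa_{\rm ATC}$ | 1.618 | 1.591 | 1.500 | 1.414 | 1.162 |
| $\kappa_{\rm ATE}$ | 1.802 | 1.778 | 1.697 | 1.618 | 1.349 |

*Table 1: Gap constants for $f(z)=(z-1)^2$, rounded to three decimals.*

The simulations of JRZ use KL and conditionally Gaussian outcomes, and in that case there is no gap. The optimal weights in both arms are distributed as $M=\exp(\sqrt{2\rho}\,G-\rho)$ with $G$ standard normal. After reweighting by $M$, the variable $1/M$ has this same law. So $\mathbb Eh_\gamma(M)=\mathbb E\tilde h_\gamma(M)$, both quantities in (5) equal $\rho$, and Lemma 1 shows that even the ATE bounds are attained.

## 6 Discussion

Under KL and $\chi^2$, the bias allowed by the JRZ bounds is within a factor of $1.81$ of the sharp value for every observed law. Other divergences can lose an arbitrarily large factor. We end with two limits of these guarantees.

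**Sensitivity values.** A constant factor for the bias does not give one for the smallest $\rho$ that explains away an effect. Take $\chi^2$, no covariates, and observed risks $0<q_0<q_1\le1/2$ in the control and treated groups. The JRZ bound on the ATC reaches zero at $\rho=(q_1-q_0)^2/\{q_1(1-q_1)\}$. The sharp bound reaches zero at $\rho=(q_1-q_0)^2/\{q_0(1-q_0)\}$. For rare outcomes, the ratio of these levels is approximately the risk ratio, which is unbounded.

**Length of the ATE interval.** We have not determined the worst ratio of lengths for the ATE. Under $\chi^2$, its supremum over $\rho$ lies between $\sqrt2$ and $2\cos(\pi/7)$. The lower bound follows from Theorem 4 with a constant control outcome, and the upper bound from Corollary 1.

## References

Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. *IEEE International Symposium on Information Theory*.

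Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118.

Frauen, D., Imrie, F., Curth, A., Melnychuk, V., Feuerriegel, S., and van der Schaar, M. (2024). A neural framework for generalized causal sensitivity analysis. *International Conference on Learning Representations*.

Harremoës, P. and Vajda, I. (2011). On pairs of $f$-divergences and their joint range. *IEEE Transactions on Information Theory*, 57.

Jin, Y., Ren, Z., and Zhou, Z. (2026). Sensitivity analysis under the $f$-sensitivity model: a distributional robustness perspective. *Operations Research*, 74(2):860–878. arXiv:2203.04373.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

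Kertz, R. P. and Rösler, U. (2000). Complete lattices of probability measures with applications to martingale theory. *IMS Lecture Notes–Monograph Series*, 35.

Leskelä, L. and Vihola, M. (2017). Conditional convex orders and measurable martingale couplings. *Bernoulli*, 23.

Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. *IEEE Transactions on Information Theory*, 52.

Sason, I. and Verdú, S. (2016). $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101.

Yadlowsky, S., Namkoong, H., Basu, S., Duchi, J., and Tian, L. (2022). Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 50.

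Zhang, Y. and Zhao, Q. (2022). An average-case sensitivity analysis for unmeasured confounding. arXiv:2211.04697, revised version.

## Appendix A: Proof of Theorem 1

**Sufficiency.** For (b), let $L_1,L_0$ be feasible weights. The weights $S_tL_1,S_tL_0$ are positive. They satisfy (5) by the hypothesis, applied in both orders. By Lemma 1, some compatible population has bias $t\{\delta_1(L_1)+\delta_0(L_0)\}$. Taking suprema gives $B^\sharp_{\rm ATE}\ge tB_{\rm ATE}$.

For (a), use the pair $(S_tL_1,1)$. Here $J(S_tL_1,1)=\mathbb Ef(S_tL_1)\le t\rho$ by convexity, and $J(1,S_tL_1)=\mathbb Eg(S_tL_1)\le\rho$ by hypothesis.

**Necessity.** For (b), suppose $J(S_tL_1,S_tL_0)>\rho$. Approximate each $L_a$ in $L^1$ by its conditional expectations on finite $\sigma$-fields. These stay in $\mathcal L_\rho$ by Jensen's inequality. Since $h_\gamma$ and $\tilde h_\gamma$ are Lipschitz, Fatou's lemma shows that the strict inequality persists for a fine enough approximation. We may therefore assume that $L_a$ is defined on a finite space $\Omega_a$, with one point of positive mass for each of its values.

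Let $K$ be the set of pairs of nonnegative mean-one functions on $\Omega_1$ and $\Omega_0$ that satisfy (5). It is nonempty, bounded and convex, and it is closed by Fatou's lemma. It does not contain $(S_tL_1,S_tL_0)$. By strict separation, there are functions $y_a:\Omega_a\to\mathbb R$ such that
$$
\ell(M_1,M_0)=\tfrac12\mathbb E[y_1(M_1-1)]-\tfrac12\mathbb E[y_0(M_0-1)]
$$
satisfies $\max_K\ell<\ell(S_tL_1,S_tL_0)$. Since $K$ is compact, a small perturbation makes each $y_a$ injective and preserves this inequality.

Take no covariates and $\mathbb P(T=1)=1/2$, and let the outcome in arm $a$ be distributed as $y_a$. Then $\ell=\delta_1+\delta_0$, and Lemma 1 gives
$$
B^\sharp_{\rm ATE}\le\max_K\ell<t\,\ell(L_1,L_0)\le tB_{\rm ATE}.
$$
For (a), apply the same argument to one arm, with $K=\{M\ge0:\mathbb EM=1,\ \mathbb Ef(M)\le\rho,\ \mathbb Eg(M)\le\rho\}$. By Lemma 1 and (4), this set contains the weight $M_1$ of every compatible population.

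**Binary outcomes.** Suppose each $y_a$ has two values, at distance $s_a>0$. Map them increasingly to $\{0,1\}$ and choose $\mathbb P(T=0)=s_1/(s_0+s_1)$. This multiplies $\ell$ by a positive constant, so the conclusion is unchanged. If only one arm contributes to $\ell$, it suffices to rescale that arm. $\square$

## Appendix B: Proofs for the exact constants

### B.1 Proof of Theorem 2

Multiplying $f$ and $\rho$ by the same constant does not change the model, so assume $f=f_k$.

**Two values suffice.** Since $f$ is superlinear, the laws in $\mathcal L_\rho$ are uniformly integrable and form a weakly compact set. The function $z\mapsto g(S_tz)$ is continuous on $[0,\infty)$ and has linear growth. Hence $b_\rho(t)$ is attained, say by $L^*$.

The function
$$
V(m,r)=\sup\{\mathbb Eg(S_tL):L\ge0,\ \mathbb EL=m,\ \mathbb Ef(L)\le r\}
$$
is concave, nondecreasing in $r$, and finite near $(1,\rho)$. It has a supergradient $(\nu,\lambda)$ there, with $\lambda\ge0$. Applying the supergradient inequality to constant variables gives
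$$
g(S_tz)\le V(1,\rho)+\nu(z-1)+\lambda(f(z)-\rho)\qquad(z\ge0).
$$
Taking expectations at $L^*$ shows that equality holds almost surely. So $L^*$ is supported on the maximizers of $\Phi(z)=g(S_tz)-\lambda f(z)-\nu z$. We have
$$
\Phi''(z)=z^{k-2}\{R(z)-\lambda\},\qquad R(z)=t^2z^{2-k}(S_tz)^{-1-k}, \tag{7}
$$
and $R'(z)$ has the sign of
$$
(2-k)(1-t)+(1-2k)tz. \tag{8}
$$
For $1\le k\le2$, it follows that $\{R>\lambda\}$ is an open interval, possibly empty. On that interval $\Phi$ is strictly convex and has no maximizer. Its complement in $[0,\infty)$ has at most two components. On each of them $\Phi$ is strictly concave and has at most one maximizer. Thus $L^*$ has at most two values, and the claim for the ATC follows from Theorem 1(a).

**Upper bound for the ATE.** Since $S_tz\ge tz$ and $k\le2$, we have $t^2(S_tz)^{k-2}\le t^kz^{k-2}$. Integrating twice from $z=1$ gives $f(S_tz)\le t^kf(z)$. By (4),
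$$
J(S_tL_1,S_tL_0)\le t^k\rho+b_\rho(t)\qquad\text{for all }L_1,L_0\in\mathcal L_\rho. \tag{9}
$$

**Lower bound for the ATE.** Take $L_0=L^*$ and fix $\theta\in(0,1)$. Let $L_1$ equal $\Lambda$ with probability $\varepsilon=\theta\rho/f(\Lambda)$, and $(1-\varepsilon\Lambda)/(1-\varepsilon)$ otherwise. As $\Lambda\to\infty$, we have $\varepsilon\Lambda\to0$ and $\mathbb Ef(L_1)\to\theta\rho$. So $L_1\in\mathcal L_\rho$ for large $\Lambda$.

Put $\Gamma=1/(1-t)$. Since $S_tL_0\ge1-t$, we have $\tilde h_\gamma(S_tL_0)=0$ for $\gamma>\Gamma$. In the definition of $J$, keep the second term of the maximum for $\gamma\le\Gamma$ and the first for $\gamma>\Gamma$. For $t\Lambda>\Gamma$, this gives
$$
\begin{aligned}
J(S_tL_1,S_tL_0)&\ge b_\rho(t)+\varepsilon\int_\Gamma^{t\Lambda}(t\Lambda-\gamma)f''(\gamma)\,d\gamma\\
&=b_\rho(t)+\varepsilon\{f(t\Lambda)-f(\Gamma)-f'(\Gamma)(t\Lambda-\Gamma)\}.
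\end{aligned}
$$
Because $f(t\Lambda)/f(\Lambda)\to t^k$, the right side tends to $b_\rho(t)+\theta t^k\rho$. Letting $\theta\uparrow1$ shows that the bound (9) is approached by variables with at most two values. Theorem 1(b) completes the proof. $\square$

### B.2 Proof of Corollary 1

Here $\mathbb Eg(M)=\mathbb E[1/M]-1$ whenever $\mathbb EM=1$. Put $\alpha=1-t$ and $\beta=1+t\rho$. Let $Q$ be the quadratic that agrees with $1/m$ at $\alpha$ and is tangent to it at $\beta$. Its leading coefficient is $1/(\alpha\beta^2)>0$, and
$$
Q(m)-\frac1m=\frac{(m-\alpha)(m-\beta)^2}{\alpha\beta^2m}\ge0\qquad(m\ge\alpha).
$$
For $L\in\mathcal L_\rho$, the variable $S_tL$ is at least $\alpha$, has mean one, and has variance at most $t^2\rho$. The mean-one variable $L^*$ with values in $\{0,1+\rho\}$ has variance exactly $\rho$, and $S_tL^*\in\{\alpha,\beta\}$. Therefore
$$
\mathbb E\frac1{S_tL}\le\mathbb EQ(S_tL)\le\mathbb EQ(S_tL^*)=\mathbb E\frac1{S_tL^*}=\frac{\alpha+\beta-1}{\alpha\beta}.
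$$
It follows that
$$
b_\rho(t)=\frac{t^2\rho}{(1-t)(1+t\rho)}.
$$
With $c=1/t$, this equals $\rho/\{(c-1)(c+\rho)\}$, and Theorem 2 gives the two equations displayed in Section 1. Their left sides decrease strictly in both $c$ and $\rho$, which proves uniqueness and monotonicity.

At $\rho=0$, the equations become $c^2-c-1=0$ and $c^3-c^2-2c+1=0$. The roots of the cubic are $2\cos(j\pi/7)$ for $j=1,3,5$, and only the first exceeds one. $\square$

### B.3 Proof of Theorem 3

**Sufficiency.** If $f(0)<\infty$, the assumed inequalities extend to $z=0$ and $w=0$ by continuity and Fatou's lemma. If $f(0)=\infty$, members of $\mathcal L_\rho$ have no mass at zero. In either case, part (a) follows by taking expectations and applying Theorem 1(a).

For (b), fix $\rho$ and $L_1,L_0\in\mathcal L_\rho$. The measure $\rho^{-1}f(z)\,\mathbb P(L_a\in dz)$ has mass at most one and has no mass at $1$. Add mass at $z=2$ to make it a probability measure $\nu_a$. Since $h_\gamma$ and $\tilde h_\gamma$ are nonnegative and vanish at $1$,
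$$
\mathbb Eh_\gamma(S_tL_1)\le\rho\int\frac{h_\gamma(S_tz)}{f(z)}\,\nu_1(dz),\qquad
\mathbb E\tilde h_\gamma(S_tL_0)\le\rho\int\frac{\tilde h_\gamma(S_tw)}{f(w)}\,\nu_0(dw).
$$
A maximum of averages is at most the average of the maximum. By Tonelli's theorem,
$$
J(S_tL_1,S_tL_0)\le\rho\iint j_t\,d\nu_1\,d\nu_0\le\rho,
$$
and Theorem 1(b) applies.

**Necessity.** Fix $\theta\in(0,1)$ and a positive $z\ne1$. For small $\rho$, let $L^{z}$ be the two-valued mean-one variable that equals $z$ with probability $\theta\rho/f(z)$. Its other value is $1+O(\rho)$. Since $f'(1)=0$, we have $\mathbb Ef(L^z)=\theta\rho+o(\rho)$, so $L^z\in\mathcal L_\rho$ for all small $\rho$. Dropping the contribution of the other value gives
$$
\mathbb Eg(S_tL^z)\ge\theta\rho\,\frac{g(S_tz)}{f(z)},\qquad
J(S_tL^z,S_tL^w)\ge\theta\rho\,j_t(z,w). \tag{10}
$$
If a condition of the theorem fails, choose $\theta$ close enough to one that the corresponding right side exceeds $\rho$. By Theorem 1, $\kappa_\tau(f,\rho)>1/t$ for all sufficiently small $\rho$, with a binary example. This also proves the statement about the limit. $\square$

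### B.4 Proofs of Corollaries 2 and 3

By (3),
$$
j_t(z,w)\le\frac{f(S_tz)}{f(z)}+\frac{g(S_tw)}{f(w)}. \tag{11}
$$
Equality holds when $z$ and $w$ are on the same side of $1$, because the two terms in the maximum are then never both positive.

**Corollary 2.** If $\bar\kappa_{\rm ATC}=1$, letting $t\uparrow1$ in Theorem 3(a) gives $g\le f$. Evaluating this at $1/z$ and multiplying by $z$ gives $f\le g$. Conversely, if $g=f$, then $g(S_tz)\le tf(z)$ by convexity.

For (b), take $z=w\ne1$, so that (11) is an equality. As $t\uparrow1$, its right side tends to $1+g(z)/f(z)>1$. If $f''(1)>0$, then for fixed $t$ it tends to $2t^2$ as $z\to1$. Theorem 3(b) gives both claims.

**Corollary 3(a), (b) and (d).** In both ratios in (11), the numerator and denominator vanish at $1$, as do their first derivatives. The corresponding ratios of second derivatives are $t^2(S_tz/z)^{k-2}$ and the function $R$ in (7). Using (8), both are nondecreasing when $k\le1/2$ and nonincreasing when $k\ge2$. Two applications of the monotone form of l'Hôpital's rule, on each side of $1$, show that the ratios in (11) are monotone in the same direction.

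For $k\le1/2$, the suprema are therefore approached as $z,w\to\infty$, where (11) is an equality. There $f_k(z)\sim z/(1-k)$, so the first ratio tends to $t$. Since $g=f_{1-k}$, the second tends to $t(1-k)/k$ if $k>0$, and to infinity if $k\le0$. This proves (a) and (b).

For $k\ge2$, the suprema are approached as $z,w\downarrow0$. With $m=1-t$ and $f(0)=1/k$, the conditions of Theorem 3 become $g(m)\le1/k$ and $f(m)+g(m)\le1/k$. Both left sides decrease strictly from infinity to zero on $(0,1)$, and the equality cases are the equations in (d). Each root satisfies $k\le m^{1-k}\le2k$, so $1-m\sim(\log k)/k$.

**Corollary 3(c).** Here $f(z)=z\log z-z+1$ and $g(z)=z-1-\log z$.

*ATC, upper bound.* Let $t=5/6$ and $D(z)=f(z)-g(S_tz)$. Then $D''$ has the sign of $25z^2-15z+1$, whose roots are $z_\pm=(3\pm\sqrt5)/10$.

- On $[z_+,\infty)$, $D$ is convex with $D(1)=D'(1)=0$, so $D\ge0$.
- On $[0,z_-]$, $D$ is convex, with $D(0.03)>0.021$ and $0<D'(0.03)<0.008$. Its tangent at $0.03$ is positive on this interval, so $D>0$.
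- On $[z_-,z_+]$, $D$ is concave and nonnegative at both endpoints, so $D\ge0$.

Theorem 3(a) gives $\bar\kappa_{\rm ATC}\le6/5$.

*ATC, lower bound.* At $t=0.84$ and $z=0.03$, we have $g(S_tz)>0.871$ and $f(z)<0.865$. So $\bar\kappa_{\rm ATC}>1/0.84>1.19$.

*ATE, upper bound.* Let $t=(9-\sqrt{17})/8$, so that $4(1-t)^2=t$. Since $(S_tz)^2\ge4t(1-t)z$, we have $t^2/(S_tz)^2\le(1-t)/z$. Integrating twice from $1$ gives $g(S_tz)\le(1-t)f(z)$. Hence $b_\rho(t)\le(1-t)\rho$ for all $\rho$, and Theorem 2 gives $\bar\kappa_{\rm ATE}\le(9+\sqrt{17})/8<1.641$.

*ATE, lower bound.* At $t=1/1.63$ and $z=0.4$, we have $g(S_tz)>0.0909$ and $(1-t)f(z)<0.0903$. By (10), $b_\rho(t)>(1-t)\rho$ for small $\rho$. Theorem 2 gives $\bar\kappa_{\rm ATE}>1.63$. $\square$

### B.5 Proof of Theorem 4

By symmetry it suffices to treat the ATC. For $\rho\ge1$, Corollary 1 gives $\kappa_{\rm ATC}\le\sqrt2$, and we apply this to both endpoints.

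Now let $\rho<1$, and let $L,L'$ be feasible weights for arm $1$. We construct positive weights $M_+,M_-$ such that, for almost every $x$,
$$
\mathbb Ef(M_\pm)\le\rho,\qquad\mathbb Eg(M_\pm)\le\rho,\qquad M_+-M_-=\frac{L-L'}{\sqrt2}. \tag{12}
$$
By Lemma 1, each pair $(M_\pm,1)$ then arises from a compatible population. Moreover, $\delta_1(M_+)-\delta_1(M_-)=\{\delta_1(L)-\delta_1(L')\}/\sqrt2$. Taking the supremum over $L,L'$ proves the inequality.

**Construction.** Fix $x$ and take expectations under $P_{1,x}$. Put $v=(L-L')/2$ and $s=(L+L')/2-1$. Then $\mathbb Ev=0$ and $\mathbb Ev^2+\mathbb Es^2\le\rho$. Nonnegativity of $L$ and $L'$ gives $s\ge|v|-1$, so
$$
\mathbb Ev^2+\mathbb E(|v|-1)_+^2\le\rho. \tag{13}
$$
The map $r\mapsto\mathbb E\sqrt{r^2+v^2/2}$ is continuous and strictly increasing on $[0,1]$. It is below one at $r=0$ and at least one at $r=1$. Let $r$ be the point where it equals one; this point is measurable in $x$. Define
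$$
N=\sqrt{r^2+v^2/2},\qquad M_\pm=N\pm v/\sqrt2.
$$
These are positive, have mean one, and satisfy $M_+M_-=r^2$ and the last identity in (12). They are weights because $M_\pm\le1+L+L'$. By Jensen's inequality and $\rho<1$,
$$
r^2\ge1-\frac\rho2\ge\frac1{1+\rho}>\frac12. \tag{14}
$$

**The constraint on $g$.** Since $1/M_\pm=M_\mp/r^2$, (14) gives $\mathbb Eg(M_\pm)=r^{-2}-1\le\rho$.

**The constraint on $f$.** We have $M_+^2=r^2+v^2+\sqrt2Nv$. Using $\mathbb Ev=0$ and $1-r^2=(1+r)\mathbb E(N-r)$,
$$
\mathbb Ef(M_+)=\mathbb Ev^2+\mathbb E\big[(N-r)(\sqrt2v-1-r)\big].
$$
By (13), it suffices to show that the expression in brackets is at most $(v-1)_+^2$. That expression equals
$$
\Big(\sqrt{2r^2+v^2}-\sqrt2r\Big)\Big(v-\frac{1+r}{\sqrt2}\Big). \tag{15}
$$
Let $d=(\sqrt2-1)/2$ and $z=v-1$. The first factor in (15) is nonnegative, and by (14) the second is at most $z-d$. So we may assume $z>d$. The first factor decreases in $r$, and is therefore at most $\sqrt{1+v^2}-1\le z+1/(2v)$. Finally, since $1-2d=2\sqrt2d$,
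$$
z^2-\Big(z+\frac1{2v}\Big)(z-d)=\frac{2dz^2-(1-2d)z+d}{2v}=\frac{d(\sqrt2z-1)^2}{2v}\ge0.
$$
Hence $\mathbb Ef(M_+)\le\rho$. Replacing $v$ by $-v$ gives the same bound for $M_-$, which proves (12).

**Equality.** Let $\rho=1$ and let the treated outcome be a fair coin. The JRZ constraint on the counterfactual risk $q'$ is $4(q'-\frac12)^2\le1$, which allows all of $[0,1]$. By Lemma 1, the sharp interval adds the constraint $(q'-\frac12)^2\le q'(1-q')$, that is, $|q'-\frac12|\le1/\sqrt8$. Its length is $1/\sqrt2$. $\square$
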